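\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\hn}[1]{\|#1\|_{\mathbb{H}}}
\newcommand{\cF}{c_{\mathcal{F}}}
\newcommand{\cA}{c_{\mathbb{A}}}
\newcommand{\cM}{c_{\mathrm{Mall}}}
\newcommand{\creg}{c_{\mathrm{reg}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\vt}{\widetilde{v}}
\newcommand{\qt}{\widetilde{q}}

\begin{document}

\begin{center}
{\bf\LARGE Sobolev-prox fitted $q$-learning:\\[4pt] a short proof of the oracle inequality}

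\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mou (2026) gave an oracle inequality for model-free, off-policy control of a discretely observed elliptic diffusion with general convex function classes. We derive it from three lemmas and one recursion. Coercivity of the Bellman operator comes from an exact discrete-time identity. Boundedness comes from comparing a single transition with a reversible diffusion. One concentration bound handles all the sampling error. The iterates are compared directly with the best approximation in the class, so neither an aggregated continuous-time process nor a separate analysis of the projected Bellman equation is needed. The argument uses no smoothness of the behavior policy or the advantage class, and only one weak derivative of the true value function.
\end{abstract}

\section{Introduction}
Least-squares regression over a convex class obeys an oracle inequality: its error is bounded by the approximation error of the class plus a local complexity. Value-based reinforcement learning (RL) has no such guarantee in general. Mou~\cite[Theorem~3]{mou26} showed that the guarantee returns when the environment is a controlled diffusion
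\begin{align}\label{eq:sde}
 dX_t=b(X_t,A_t)\,dt+\Lambda(X_t)^{1/2}\,dW_t
\end{align}
with uniformly elliptic $\Lambda$, provided that the value function is updated by a proximal step in a Sobolev norm.

The analysis in~\cite{mou26} takes eighteen lemmas. It estimates the generator of an aggregated diffusion and transfers the estimates to the observed chain through a weak approximation theorem~\cite{joz}. It then studies a projected Bellman equation and its population iteration, and finally treats four empirical processes one at a time. The algorithm, however, only sees transitions of a Markov chain. This suggests a question:
\begin{quote}
\emph{Can the oracle inequality be read off from the law of one observed transition?}
\end{quote}

\paragraph{Contributions:} We show that it can, for the same algorithm and with the same error bound.
\begin{itemize}
\item \emph{Coercivity} (Lemma~\ref{lem:coer}) follows by expanding a square and using the balance equation of the discrete occupancy measure. This removes the aggregated diffusion and the weak approximation theorem.
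\item \emph{Boundedness} (Lemma~\ref{lem:bdd}) is immediate for a diffusion that is reversible under the occupancy measure. One stopped Girsanov density carries it over to the true transition. This replaces the semigroup expansions and the repeated integrations by parts.
\item \emph{Concentration} (Lemma~\ref{lem:conc}) is proved once, because the four empirical processes are stochastic integrals of the same form.
\item \emph{One recursion}, centered at the best approximation, controls the approximation, optimization and statistical errors together.
\end{itemize}
One hypothesis needs care. Action coverage is printed in~\cite{mou26} for the advantage class alone, but the proof there also applies it to the true advantage function. We state it in the form in which it is used. Section~\ref{sec:main} shows that the theorem is false otherwise, and gives the bound that holds under the printed form.

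Sections~\ref{sec:setup} and~\ref{sec:alg} recall the model and the algorithm. The theorem is stated in Section~\ref{sec:theory}, proved in Section~\ref{sec:proofs}, and discussed in Section~\ref{sec:disc}.

\paragraph{Notation:} We write $\nm{\cdot}_p$ for the $L^p$ norm of a random variable, or of a function under the occupancy measure $\nu$ of Section~\ref{sec:obs}. We abbreviate $\nm{\cdot}=\nm{\cdot}_2$, and $\nm{\cdot}_\infty$ is the supremum norm. With $\rho$ the state marginal of $\nu$, the space $\mathbb{H}=\mathbb{H}^1(\rho)$ consists of the weakly differentiable $f$ with $\hn{f}^2:=\nm{f}^2+\nm{\nabla f}^2<\infty$. The $C^k$ norm is the sum of the supremum norms of all derivatives of order at most $k$. For a set $S$ with covering numbers $\mathcal{N}(\epsilon)$ in a semimetric $\mathsf{d}$, let $\J_k(S,\mathsf{d}):=\int_0^\infty(\log\mathcal{N}(\epsilon))^{1/k}d\epsilon$. Finally, $Mq(x):=\max_a q(x,a)$. As in~\cite{mou26}, maxima and minimizers are taken to exist and to be measurable.

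\subsection{Related work}

\paragraph{Continuous-time RL:} The theorem and the algorithm are due to Mou~\cite{mou26}, following~\cite{mz24,mou25a} on policy evaluation and~\cite{mou25b} on Sobolev proximal steps. We keep several ideas from~\cite{mou26}: feeding coercivity and boundedness into a proximal recursion, absorbing the coupling of the two updates with a large discount rate, the two a priori bounds of Section~\ref{sec:apriori}, and treating the noise by It\^o's formula, truncation and chaining. No result of that paper is assumed. The later works~\cite{abcp,mwzz} discuss the theorem but study other problems, and we know of no other proof of it.

\paragraph{RL with function approximation:} The Dirichlet-form identity behind Lemma~\ref{lem:coer} was used for temporal-difference learning on stationary chains by Ollivier~\cite{oll} and by Liu and Olshevsky~\cite{lo}. Inequality~\eqref{eq:flow} is the discounted version of the contraction of Tsitsiklis and Van Roy~\cite{tvr}, and it also drives the analysis of van der Laan and Kallus~\cite{vk}.

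\paragraph{Reversible diffusions and elliptic PDEs:} The time-reversal argument for~\eqref{eq:energy} belongs to the forward--backward martingale method of Lyons and Zheng~\cite{lz}; see also~\cite{dfgw}. The density of smooth functions in $\mathbb{H}$, reproved in the appendix in the form we need, is familiar from work on Markov uniqueness~\cite{cf}. Testing a variational inequality against the best approximation is the classical device of C\'ea and Falk~\cite{falk}.

\section{Problem setup}\label{sec:setup}

\subsection{Control protocol and Bellman equation}
The state lies in $\R^d$ and follows~\eqref{eq:sde}, with the action held constant on each interval $[k\eta,(k+1)\eta)$. The reward for that interval is $\eta\,r(X_{k\eta},A_{k\eta})$ and the discount rate is $\beta$. Put
\[
 \gamma:=e^{-\beta\eta},\qquad \kappa:=(1-\gamma)/\eta\in[\gamma\beta,\beta].
\]
The optimal $Q$-function solves $Q^*(x,a)=\eta\,r(x,a)+\gamma\,\E[MQ^*(X_\eta)\mid X_0=x,A_0=a]$. Given the behavior policy $\pi_0$, the targets of estimation are the value and advantage functions
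\[
 v^*(x):=\int Q^*(x,a)\,\pi_0(da\mid x),\qquad q^*:=(Q^*-v^*)/\eta .
\]
Call $q$ \emph{centered} if $\int q(x,a)\,\pi_0(da\mid x)=0$ for every $x$. Thus $q^*$ is centered.

\subsection{Observation model}\label{sec:obs}
A trajectory starts from $X_0\sim\mu_0$ and uses actions $A_{k\eta}\sim\pi_0(\cdot\mid X_{k\eta})$. Let $\mu_t$ be the law of $X_t$. With an independent $T\sim\mathrm{Exp}(\beta)$, we observe the transitions $(X_{k\eta},A_{k\eta},R_{k\eta},X_{(k+1)\eta})$ with $k\eta\le T$. The rewards satisfy $|R_{k\eta}|\le1$ and have conditional mean $r(X_{k\eta},A_{k\eta})$. The occupancy measures are
\[
 \rho:=(1-\gamma)\sum_{k\ge0}\gamma^k\mu_{k\eta},\qquad \nu:=\rho\otimes\pi_0 .
\]

Let $(X,A,R,X')$ be a \emph{generic transition}, meaning one started from $(X,A)\sim\nu$, and let $\Delta f:=f(X')-f(X)$. Inside an expectation, a function written without an argument is evaluated at $(X,A)$. The balance equation $\rho=(1-\gamma)\mu_0+\gamma\,\mathrm{Law}(X')$ gives
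\begin{align}\label{eq:flow}
 \gamma\,\E f(X')^2\le\nm{f}^2 .
\end{align}
Substituting $Q^*=v^*+\eta q^*$ turns the Bellman equation into
\begin{align}\label{eq:bellman}
 \E\big[Y[v^*,q^*]\mid X,A\big]=\kappa v^*+q^*,\qquad\text{where}\quad Y[v,q]:=R+\frac\gamma\eta\,\Delta v+\gamma\,Mq(X').
\end{align}

\section{The algorithm and its projected fixed points}\label{sec:alg}
For a batch of $n$ independent trajectories and a function $F$ of a transition, let $\Eh F$ be $(1-\gamma)/n$ times the sum of $F$ over all observed transitions. Since $\mathbb{P}(T\ge k\eta)=\gamma^k$, its mean is $\E F$. Let $\langle f,g\rangle_n:=\Eh[fg+\nabla f\cdot\nabla g]$.

Fix convex classes $\F_v,\F_q$ and a learning rate $\alpha$. One round of \emph{Sobolev-prox fitted $q$-learning} maps $(v,q)\in\F_v\times\F_q$ to
\begin{align*}
 q^+&\in\arg\min_{g\in\F_q}\ \Eh\big(Y[v,q]-g\big)^2,\\
 v^+&\in\arg\min_{f\in\F_v}\ \Big\{\langle f-v,f-v\rangle_n+2\alpha\,\Eh\big[(\kappa v-Y[v,q^+])(f-v)\big]\Big\},
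\end{align*}
with a fresh batch for each of the two updates. This is the scheme of~\cite[Section~3.3]{mou26}, because $\eta(\kappa v-Y[v,q])=v(X)-\eta R-\gamma v(X')-\eta\gamma Mq(X')$. Write $(\widehat v^{(t)},\widehat q^{(t)})$ for the pair after $t$ rounds. We use only the first-order conditions: for all $g\in\F_q$ and $f\in\F_v$,
\begin{subequations}\label{eq:foc}
\begin{align}
 \Eh\big[(q^+-Y[v,q])(q^+-g)\big]&\le0,\label{eq:focq}\\
 \langle v^+-v,v^+-f\rangle_n+\alpha\,\Eh\big[(\kappa v-Y[v,q^+])(v^+-f)\big]&\le0.\label{eq:focv}
\end{align}
\end{subequations}

The initial error in~\cite{mou26} is measured from a \emph{projected fixed point} $(\bar v,\bar q)$. With $\bar Y=Y[\bar v,\bar q]$, this means that $\bar v$ is the $L^2$ projection of $\gamma\bar v+\eta\E[\bar Y\mid X]$ onto $\F_v$, and $\bar q$ is that of $\E[\bar Y\mid X,A]-\E[\bar Y\mid X]$ onto $\F_q$. When the members of $\F_q$ are centered, the optimality conditions of these projections are exactly~\eqref{eq:foc} with $\Eh$ replaced by $\E$ and $(v,q)=(v^+,q^+)=(\bar v,\bar q)$.

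\section{Theoretical guarantees}\label{sec:theory}

\subsection{Technical assumptions}
We keep the numbering of~\cite{mou26} and drop the parts that our proof does not use. These are the higher derivatives of $b$, the derivatives of order four to six in $\F_v$, all derivatives in $\F_q$, and the second derivatives of $\mu_t$.

\begin{assumption}[ellipticity]\label{a:ell}
$\lambda I\preceq\Lambda(x)\preceq\lmax I$ for all $x$, where $\lambda=\lambda_{\min}>0$.
\end{assumption}

\begin{assumption}[coefficients]
$|b(x,a)|\le\creg(1+|x|)$. The first $x$-derivatives of $b$, and the derivatives of $\Lambda$ of order at most four, are bounded by $\creg$.
\end{assumption}

\begin{assumption}[stability]\label{a:stab}
$x\cdot b(x,a)\le B$ for all $x,a$, and $\nm{X_0}_p^2\le pB$ for all $p\ge2$.
\end{assumption}

\begin{assumption}[function classes]\label{a:class}
$\F_v$ and $\F_q$ are closed and convex, and the members of $\F_q$ are centered. For $v\in\F_v$ and $q\in\F_q$, the norms $\nm{v}_{C^3}$, $\nm{q}_\infty$, $\nm{v^*}_\infty$, $\nm{q^*}_\infty$ are at most $\cF$. For $f\in\F_v-\F_v$ and $\psi\in\F_q-\F_q$, each $h\in\{f,\nabla f,\psi\}$ satisfies $\nm{h}_4\le c_{24}\nm{h}$.
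\end{assumption}

\begin{assumption}[action coverage]\label{a:cov}
For some $\cA\ge1$, every difference $\psi$ of two members of $\F_q\cup\{q^*\}$ satisfies $\max_a\psi(x,a)^2\le\cA^2\int\psi(x,a)^2\,\pi_0(da\mid x)$ for all $x$.
\end{assumption}

\begin{assumption}[densities]\label{a:dens}
Let $I_p(\mu):=\int|\nabla\log\mu|^p\,d\mu$. Then $I_p(\mu_t)^{1/p}\le\sqrt p\,e^{\cM(1+t)}$ for all $t\ge0$ and $p\ge2$.
\end{assumption}

The \emph{problem parameters} are $d$, $\beta$ and the constants in these assumptions.

\subsection{Convergence of the algorithm}\label{sec:main}
Give $\F=\F_v$ the norms $\nm{\cdot}_\F=\hn{\cdot}$ and $|\cdot|_\F=\nm{\cdot}_{C^1}$. Give $\F=\F_q$ the norms $\nm{\cdot}_\F=\nm{\cdot}$ and $|\cdot|_\F=\nm{\cdot}_\infty$. Let $\F(r):=\{f\in\F-\F:\nm{f}_\F\le r\}$ and $L:=\log(n/\delta)$. The \emph{critical radii} $r_v$ and $r_q$ are any positive solutions, for the respective class, of
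\begin{align}\label{eq:radius}
 r^2\ge\J_2\big(\F(r),\nm{\cdot}_\F\big)\frac{L^3}{\sqrt n}+\J_1\big(\F,|\cdot|_\F\big)\frac{L^4}{n}.
\end{align}

\begin{theorem}[Theorem~3 of~\cite{mou26}]\label{thm:main}
Under Assumptions~\ref{a:ell}--\ref{a:dens}, there is a constant $c_0$ depending only on $(d,\lambda,\lmax,\creg,B,c_{24})$, and there are $c,\alpha_0>0$ depending only on the problem parameters, with the following property. Let
\[
 \beta\ge c_0\max\{\cM,\cA^2\},\qquad 0<\alpha\le\alpha_0,\qquad N\ge1,\qquad 0<\delta<\min(1/N,\eta).
\]
Then, with probability at least $1-\delta$,
\begin{multline*}
 \hn{\widehat v^{(N)}-v^*}^2+\nm{\widehat q^{(N)}-q^*}^2\\
 \le c\Big\{\inf_{v\in\F_v}\hn{v-v^*}^2+\inf_{q\in\F_q}\nm{q-q^*}^2+\frac{r_v^2}{\alpha^2}+r_q^2+e^{-\lambda\alpha N/8}\hn{\widehat v^{(0)}-\bar v}^2+\eta\Big\}
\end{multline*}
for any projected fixed point $(\bar v,\bar q)$. The same bound holds with $v^*$ in place of $\bar v$.
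\end{theorem}

Section~\ref{sec:proofs} contains the proof. We first compare the hypotheses with those of~\cite{mou26}. The discount condition there, $\beta\ge c_0\max\{\cM^2,c_{\mathrm{discr}},\cA^2\}$ with a weak approximation constant $c_{\mathrm{discr}}$, implies ours because $\cA\ge1$. The learning-rate condition there is $\alpha\le c_1\min\{\lambda/\lmax^2,\beta\}$ for a small $c_1$ depending on the problem parameters, which is the same as ours. In both versions the constant must depend on $\beta$, since on constant functions a value update multiplies the error by $1-\alpha\kappa$.

\paragraph{Example (coverage must include $q^*$):} Take $b=0$, $\Lambda=I$, $\mu_0=N(0,I)$ and $\beta\ge1$. Let the actions be $\{-1,0,1\}$, with $\pi_0$ uniform on $\{\pm1\}$ and noiseless reward $\mathbf 1_{a=0}$. Let $\F_v$ be the constants in $[0,1]$ and $\F_q=\{(x,a)\mapsto ta:|t|\le1\}$. Coverage holds on $\F_q-\F_q$ with $\cA=1$. Here $v^*=\gamma/\kappa\in\F_v$, and $q^*=\mathbf 1_{a=0}$ vanishes $\nu$-almost everywhere, so both approximation errors are zero. Started at $(0,0)$, the algorithm stays there. Its squared error tends to $\beta^{-2}$ as $\eta\to0$, while the bound can be made arbitrarily small.

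If coverage is assumed only on $\F_q-\F_q$, our proof gives Theorem~\ref{thm:main} with the second infimum replaced by $\inf_{q\in\F_q}\{\nm{q-q^*}^2+\nm{Mq-Mq^*}^2\}$. Footnote~\ref{fn:cov} gives the one change needed.

\section{Proofs}\label{sec:proofs}
Throughout, $C$ denotes a constant that depends only on the problem parameters and may change from line to line.

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume $v^*\in\mathbb{H}$, since otherwise the bound is infinite. Choose $(\vt,\qt)\in\F_v\times\F_q$ for which
\[
 \varepsilon^2:=\hn{\vt-v^*}^2+\nm{\qt-q^*}^2
\]
is within $\eta$ of its infimum. The classes are bounded, so the left side of the theorem is always at most $2\varepsilon^2+C$. This settles the case $\beta\eta>1/4$. Taking $c_0\ge2(d+3)$, we assume from now on that
\begin{align}\label{eq:standing}
 \beta\ge\max\{1,2(d+3)\cM\},\quad \beta\eta\le1/4,\qquad\text{and hence}\qquad \gamma\ge3/4,\quad\delta<\eta\le1/4,\quad L\ge1 .
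\end{align}
Define the bilinear form
\[
 \B(f,g):=\E\Big[\Big(\kappa f-\frac\gamma\eta\Delta f\Big)g\Big]=\frac1\eta\,\E\big[\big(f(X)-\gamma f(X')\big)g(X)\big].
\]

\begin{lemma}[coercivity]\label{lem:coer}
There is a constant $K$ depending only on $(d,\lmax,\creg,B,c_{24})$ such that, for $f\in\F_v-\F_v$ and $\psi\in\F_q-\F_q$,
\[
 \B(f,f)\ge\frac\beta4\nm{f}^2+\frac\lambda4\nm{\nabla f}^2-C\eta,\qquad
 \frac1\eta\big|\E[\psi\,\Delta f]\big|\le\big(K\nm{\nabla f}+C\sqrt\eta\big)\nm{\psi}.
\]
\end{lemma}

\begin{lemma}[boundedness]\label{lem:bdd}
Let $w,m$ be measurable functions of the state bounded by $2\cF$, with $w\in\mathbb{H}$. For $g\in\F_v-\F_v$ and $\psi\in\F_q-\F_q$,
\begin{gather*}
 |\B(w,g)|\le C\hn{w}\hn{g}+C\eta,\\
 \frac1\eta\big|\E[\psi\,\Delta w]\big|\le C\hn{w}\nm{\psi}+C\eta,\qquad
 \big|\E[\psi\,m(X')]\big|\le C\sqrt\eta\,\nm{\psi}+C\eta .
\end{gather*}
\end{lemma}

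Set $Df=(f,\nabla f)$ for the value class and $Df=f$ for the advantage class, so that $\nm{f}_\F^2=\E|Df|^2$ in both cases.

\begin{lemma}[concentration]\label{lem:conc}
Let $\F$ be either class and $r$ its critical radius. Fix $(v,q)\in\F_v\times\F_q$, a function $y(x,a)$ bounded by $\beta\cF$, and $\theta\in(0,1]$. With probability at least $1-3\delta^4$, every $f\in\F-\F$ satisfies
\[
 \big|(\Eh-\E)\big[(Y[v,q]-y)f\big]\big|\le Cr\big(\nm{f}_\F+r\big),\qquad
 \big|(\Eh-\E)|Df|^2\big|\le\theta\nm{f}_\F^2+Cr^2/\theta .
\]
\end{lemma}

The lemmas are proved in Sections~\ref{sec:coer}--\ref{sec:conc}. To deduce the theorem, choose $c_0$ so that also
\begin{align}\label{eq:beta}
 \beta\ge\lambda+64\,\cA^2K^2/\lambda .
\end{align}
Put $\theta:=\lambda\alpha/16$, and take $\alpha_0\le1$ small enough that $\theta\le1/2$. Apply Lemma~\ref{lem:conc} to each batch, conditionally on the earlier ones. For an advantage update, use the pair $(v,q)$, the function $y=\qt$ and the parameter $1/2$. For a value update, use $(v,q^+)$, $y=\kappa v$ and $\theta$. All $2N$ conclusions hold outside an event of probability $6N\delta^4\le\delta$, and the rest of the argument is deterministic.

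Consider one round $(v,q)\mapsto(v^+,q^+)$, and write
\[
 e=v-\vt,\quad e^+=v^+-\vt,\quad z=v^+-v,\quad w=\vt-v^*,\quad \psi=q^+-\qt,\quad s^2=\varepsilon^2+\eta+r_v^2+r_q^2 .
\]

\paragraph{The advantage update:} With $g=\qt$, condition~\eqref{eq:focq} reads $\Eh\psi^2\le\Eh[(Y[v,q]-\qt)\psi]$. By Lemma~\ref{lem:conc},
\[
 \tfrac12\nm{\psi}^2\le\E\big[(Y[v,q]-\qt)\psi\big]+Cs(\nm{\psi}+s).
\]
Subtract the Bellman equation~\eqref{eq:bellman}. Since $\psi$ is centered, $\E[v^*\psi]=0$, and the expectation on the right equals
\[
 \frac\gamma\eta\E[\psi\,\Delta e]+\frac\gamma\eta\E[\psi\,\Delta w]+\gamma\,\E\big[\psi\,(Mq-Mq^*)(X')\big]+\E[\psi\,(q^*-\qt)].
\]
Use Lemma~\ref{lem:coer} for the first term, Lemma~\ref{lem:bdd} for the next two, and Cauchy--Schwarz for the last. The sum is at most $K\nm{\nabla e}\nm{\psi}+Cs(\nm{\psi}+s)$. Solving the resulting quadratic inequality gives
\begin{align}\label{eq:qstep}
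 \nm{q^+-q^*}\le\nm{\psi}+\varepsilon\le2K\nm{\nabla e}+Cs .
\end{align}

\paragraph{The value update:} Take $f=\vt$ in~\eqref{eq:focv}, and use $2\langle z,e^+\rangle_n=\langle e^+,e^+\rangle_n+\langle z,z\rangle_n-\langle e,e\rangle_n$. Lemma~\ref{lem:conc} gives
\begin{align}\label{eq:three}
 (1-\theta)\hn{e^+}^2+\tfrac12\hn{z}^2\le(1+\theta)\hn{e}^2-2\alpha\Gamma+C\alpha s(\hn{e^+}+s)+Cr_v^2/\alpha,
\end{align}
where $\Gamma:=\E[(\kappa v-Y[v,q^+])e^+]$. Subtract~\eqref{eq:bellman} again. Since $\E[q^*e^+]=0$ and $e^+=e+z$,
\[
 \Gamma=\B(e,e)+\B(e,z)+\B(w,e^+)-\gamma\,\E\big[e^+(X)\,(Mq^+-Mq^*)(X')\big].
\]
By~\eqref{eq:flow}, the last term has absolute value at most $\nm{e^+}\nm{Mq^+-Mq^*}$. By coverage and~\eqref{eq:qstep}, we have $\nm{Mq^+-Mq^*}\le2\cA K\nm{\nabla e}+Cs$.\footnote{\label{fn:cov}Coverage is used nowhere else. If it holds only on $\F_q-\F_q$, add $\nm{M\qt-Mq^*}^2$ to the definition of $\varepsilon^2$ and use $\nm{Mq^+-Mq^*}\le\cA\nm{\psi}+\varepsilon$.} Lemmas~\ref{lem:coer} and~\ref{lem:bdd} therefore give
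\[
 \Gamma\ge\frac\beta4\nm{e}^2+\frac\lambda4\nm{\nabla e}^2-2\cA K\nm{e}\nm{\nabla e}-C(\hn{e}+s)(\hn{z}+s).
\]
Now $2\cA K\nm{e}\nm{\nabla e}\le\frac\lambda{16}\nm{\nabla e}^2+\frac{16}{\lambda}\cA^2K^2\nm{e}^2$. By~\eqref{eq:beta}, the first three terms thus sum to at least $\frac{3\lambda}{16}\hn{e}^2$, and~\eqref{eq:three} becomes
\[
 (1-\theta)\hn{e^+}^2+\tfrac12\hn{z}^2\le(1-5\theta)\hn{e}^2+C_*\alpha(\hn{e}+s)(\hn{z}+s)+Cr_v^2/\alpha,
\]
where $C_*$ depends only on the problem parameters. By Young's inequality, the middle term on the right is at most $\frac12\hn{z}^2+(C_*^2\alpha^2+\theta)\hn{e}^2+C\alpha s^2$. Take $\alpha_0\le\lambda/(16C_*^2)$, so that $C_*^2\alpha^2\le\theta$. Since $(1-3\theta)/(1-\theta)\le1-2\theta$, we obtain
\begin{align}\label{eq:rec}
 \hn{e^+}^2\le\Big(1-\frac{\lambda\alpha}8\Big)\hn{e}^2+C\alpha\Big(s^2+\frac{r_v^2}{\alpha^2}\Big).
\end{align}

\paragraph{Conclusion:} Iterating~\eqref{eq:rec} yields, for $t\le N$,
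\[
 \hn{\widehat v^{(t)}-\vt}^2\le e^{-\lambda\alpha t/8}\hn{\widehat v^{(0)}-\vt}^2+C\big(s^2+r_v^2/\alpha^2\big).
\]
Use this at $t=N$ for the value error, and at $t=N-1$ together with~\eqref{eq:qstep} for the advantage error. As $\hn{\vt-v^*}\le\varepsilon$, this proves the theorem with $v^*$ in place of $\bar v$.

The derivation of~\eqref{eq:rec} used the data only through~\eqref{eq:foc} and the two inequalities of Lemma~\ref{lem:conc}. When $\Eh=\E$, those inequalities hold with $r=0$. So~\eqref{eq:rec} applies to a projected fixed point, with $e=e^+=\bar v-\vt$ and $r_v=r_q=0$. It gives $\hn{\bar v-\vt}^2\le C(\varepsilon^2+\eta)$, and the stated bound follows.\qed

\subsubsection{Two a priori bounds}\label{sec:apriori}
Along a trajectory, It\^o's formula and Assumptions~\ref{a:ell} and~\ref{a:stab} give, for $p\ge2$,
\[
 \tfrac{d}{dt}\E|X_t|^p\le p\big(B+\tfrac12(d+p)\lmax\big)\big(\E|X_t|^p\big)^{1-2/p}.
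\]
Integrating,
\begin{align}\label{eq:mom}
 \nm{X_t}_p^2\le pB+\big(2B+(d+p)\lmax\big)t .
\end{align}
The functional $I_p(\mu)=\int|\nabla\mu|^p\mu^{1-p}dx$ is convex, because its integrand is jointly convex in $(\mu,\nabla\mu)$. The measure $\rho$ is the mixture of the $\mu_{k\eta}$ with $k=\lfloor T/\eta\rfloor$. Hence Assumption~\ref{a:dens} and~\eqref{eq:standing} give
\begin{align}\label{eq:score}
 I_p(\rho)\le p^{p/2}\,\E e^{p\cM(1+T)}\le C\qquad\text{for }2\le p\le d+3 .
\end{align}

In the next two proofs, $(X_t)_{0\le t\le\eta}$ denotes the path of the generic transition, from $X_0=X$ to $X_\eta=X'$. It has the law of segment number $\lfloor T/\eta\rfloor$ of a trajectory. So~\eqref{eq:mom} and $\beta\ge1$ give the first bound below, and the Burkholder--Davis--Gundy (BDG) inequality then gives the second:
\begin{align}\label{eq:short}
 \big\|1+|X_t|\big\|_4\le K_0,\qquad \nm{X_t-X}_4\le C\sqrt\eta\qquad(0\le t\le\eta).
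\end{align}
Here $K_0$ depends only on $(d,B,\lmax)$.

\subsubsection{Proof of Lemma~\ref{lem:coer}}\label{sec:coer}
Expanding the square $(\Delta f)^2$ gives the identity
\begin{align}\label{eq:dirichlet}
 2\eta\,\B(f,f)=(1-\gamma)\nm{f}^2+\gamma\nm{\Delta f}^2+\big(\nm{f}^2-\gamma\,\E f(X')^2\big),
\end{align}
whose last term is nonnegative by~\eqref{eq:flow}. With $\mathcal{L}^af=b(\cdot,a)\cdot\nabla f+\frac12\mathrm{Tr}(\Lambda\nabla^2f)$, It\^o's formula reads
\begin{align}\label{eq:ito}
 \Delta f=\int_0^\eta\mathcal{L}^Af(X_t)\,dt+\int_0^\eta(\Lambda^{1/2}\nabla f)(X_t)\cdot dW_t .
\end{align}
By~\eqref{eq:short}, the first integral has $L^2$ norm at most $C\eta$. By It\^o's isometry, ellipticity and the Lipschitz continuity of $\nabla f$, the second has $L^2$ norm at least $\sqrt{\lambda\eta}\,(\nm{\nabla f}-C\sqrt\eta)$. Therefore
\[
 \lambda\eta\nm{\nabla f}^2\le(\nm{\Delta f}+C\eta)^2\le\tfrac32\nm{\Delta f}^2+C\eta^2 .
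\]
Insert this in~\eqref{eq:dirichlet}. The first claim follows from $\gamma\ge3/4$ and $\kappa\ge\gamma\beta$.

Next, $|\mathcal{L}^af(x')-\mathcal{L}^af(x)|\le C(1+|x|)|x'-x|$. So~\eqref{eq:short} and~\eqref{eq:ito} show that $\eta^{-1}\E[\psi\Delta f]$ is within $C\sqrt\eta\nm{\psi}$ of $\E[\psi\,\mathcal{L}^Af(X)]$. The second-order part of $\mathcal{L}^af$ does not depend on $a$, and $\psi$ is centered. Hence
\[
 \big|\E[\psi\,\mathcal{L}^Af(X)]\big|=\big|\E[\psi\,b\cdot\nabla f]\big|\le\nm{\psi}_4\nm{b}_4\nm{\nabla f}.
\]
The second claim follows with $K=c_{24}\creg K_0$.\qed

\subsubsection{Proof of Lemma~\ref{lem:bdd}}\label{sec:bdd}
By Assumption~\ref{a:class}, it suffices to prove
\begin{equation}\label{eq:goal}
\begin{aligned}
 |\E[g\,\Delta w]|&\le C\eta\nm{\nabla w}\big(\nm{\nabla g}+\nm{g}_4\big)+C\eta^2,\\
 |\E[\psi\,\Delta w]|&\le C\eta\nm{\nabla w}\nm{\psi}_4+C\eta^2,\\
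 |\E[\psi\,m(X')]|&\le C\sqrt\eta\,\nm{\psi}_4+C\eta^2 .
\end{aligned}
\end{equation}
The constants below depend on $\rho$ only through an upper bound on $\int|x|^4d\rho+I_4(\rho)$, which~\eqref{eq:score} and~\eqref{eq:short} supply. By smoothing (Appendix~\ref{app}), we may therefore assume that $w\in C_c^\infty$, and that $\nabla\log\rho$ is smooth and bounded with bounded derivatives.

\paragraph{A reversible transition:} Under a new measure $\Q$, draw $(X,A)\sim\nu$ as before, but run the diffusion with the drift $b^\circ:=\frac12(\nabla\cdot\Lambda+\Lambda\nabla\log\rho)$, which ignores the action. Its generator $\mathcal{L}^\circ f=\frac1{2\rho}\nabla\cdot(\rho\Lambda\nabla f)$ is symmetric in $L^2(\rho)$, so the path is stationary and reversible.

Let $\nm{f}_{C^2}<\infty$. Time reversal changes the sign of $\Delta f$ and preserves $\int_0^\eta\mathcal{L}^\circ f(X_t)dt$, so these two variables are orthogonal in $L^2(\Q)$. Their difference is the It\^o integral of $\Lambda^{1/2}\nabla f$. Thus
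\begin{align}\label{eq:energy}
 \E_\Q(\Delta f)^2\le\eta\lmax\nm{\nabla f}^2 .
\end{align}
Reversibility also gives $\E_\Q[g\Delta w]=-\frac12\E_\Q[\Delta g\,\Delta w]$. Moreover, $\psi$ is centered, and $A$ is independent of $X'$ given $X$. Consequently
\begin{align}\label{eq:underQ}
 \big|\E_\Q[g\,\Delta w]\big|\le\tfrac12\eta\lmax\nm{\nabla g}\nm{\nabla w},\qquad \E_\Q[\psi\,\Delta w]=\E_\Q[\psi\,m(X')]=0 .
\end{align}

\paragraph{Change of measure:} Let $\xi_t:=\Lambda(X_t)^{-1/2}\big(b(X_t,A)-b^\circ(X_t)\big)$. By stationarity, $\E_\Q|\xi_t|^4\le C$. Let $Z$ solve $dZ_t=Z_t\,\xi_t\cdot dW_t$ with $Z_0=1$. The drift $b$ grows linearly and the $\Q$-diffusion has bounded coefficients, so Novikov's condition holds on short intervals given $(X,A)$. Hence $Z$ is a martingale, and by Girsanov's theorem the transition has its true law under $Z_\eta\,d\Q$~\cite[Section~3.5]{ks}.

Stop at $\tau:=\eta\wedge\inf\{t:Z_t=2\}$. BDG and optional stopping give
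\begin{gather*}
 \Q(\tau<\eta)\le\E_\Q(Z_\tau-1)^4\le C\,\E_\Q\Big(\int_0^\eta|\xi_t|^2dt\Big)^2\le C\eta^2,\\
 \E_\Q|Z_\eta-Z_\tau|\le\E_\Q\big[(Z_\eta+Z_\tau)\mathbf 1_{\tau<\eta}\big]=4\,\Q(\tau<\eta)\le C\eta^2 .
\end{gather*}
Write $Z_\eta=1+(Z_\tau-1)+(Z_\eta-Z_\tau)$. For $\phi\in\{g,\psi\}$ and $F\in\{\Delta w,m(X')\}$, which are all bounded by $4\cF$, H\"older's inequality yields
\[
 \big|\E[\phi F]-\E_\Q[\phi F]\big|\le C\sqrt\eta\,\nm{\phi}_4\,(\E_\Q F^2)^{1/2}+C\eta^2 .
\]
Together with~\eqref{eq:energy} and~\eqref{eq:underQ}, this gives all three bounds in~\eqref{eq:goal}.\qed

\subsubsection{Proof of Lemma~\ref{lem:conc}}\label{sec:conc}
We need Bernstein's inequality and a standard chaining bound. In both, $c$ is a universal constant.

\begin{proposition}[{\cite[Lemma~5.1, Theorem~3.5]{dirksen}}]\label{prop:tools}
\emph{(i)} If $\zeta_1,\dots,\zeta_n$ are i.i.d.\ and $\E|\zeta_1|^p\le p!\,\sigma^2\ell^{p-2}$ for all integers $p\ge2$, then for $u\ge0$ their average is within $c(\sigma\sqrt{u/n}+\ell u/n)$ of $\E\zeta_1$ with probability at least $1-2e^{-u}$.

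\emph{(ii)} Let $(G_f)_{f\in S}$ be a separable process that vanishes at some index. Suppose that semimetrics $\mathsf d_1,\mathsf d_2$ satisfy $\mathbb{P}\big(|G_f-G_g|>\sqrt u\,\mathsf d_2(f,g)+u\,\mathsf d_1(f,g)\big)\le2e^{-u}$ for all $f,g$ and $u\ge0$. Then, for $u\ge1$, with probability at least $1-e^{-u}$,
\[
 \sup_{f\in S}|G_f|\le c\big(\sqrt u\,\J_2(S,\mathsf d_2)+u\,\J_1(S,\mathsf d_1)\big).
\]
\end{proposition}

In (ii), the chaining functionals of~\cite{dirksen} have been bounded by entropy integrals. The diameter terms have been absorbed as well: $\mathcal{N}(\epsilon)\ge2$ below half the diameter, so $\mathrm{diam}(S)\le3\J_k(S)$ for $k=1,2$.

Both processes in the lemma have the form $(\Eh-\E)[U\phi_f]$, where $(U,\phi_f)$ is $(Y[v,q]-y,\,f)$ or $(1,\,|Df|^2)$. For $f,g\in\F-\F$, convexity gives $(f-g)/2\in\F-\F$. By Assumption~\ref{a:class}, in both cases
\begin{align}\label{eq:lip}
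 \phi_0=0,\qquad\nm{\phi_f-\phi_g}_4\le C\nm{f-g}_\F,\qquad\nm{\phi_f-\phi_g}_\infty\le C|f-g|_\F .
\end{align}

\paragraph{One trajectory:} Let $\phi(x,a)$ be bounded, and apply~\eqref{eq:ito} to $v$ on each interval of a trajectory. This shows that $\Eh[U\phi]$ is the average of $n$ independent copies of
\[
 \zeta(\phi)=\kappa\int_0^\infty h_t\,(V_t\,dt+V_t'\cdot dW_t),\qquad h_t:=\mathbf 1_{k\eta\le T}\,\phi(X_{k\eta},A_{k\eta})\quad\text{for }t\in[k\eta,(k+1)\eta).
\]
Here $V$ and $V'$ do not depend on $\phi$. The process $V'_t$ is $\gamma(\Lambda^{1/2}\nabla v)(X_t)$ or $0$, so it is adapted and bounded. The process $V_t$ collects the remaining terms and satisfies $|V_t|\le C(1+|X_t|)$. By the definition of $\nu$, we have $\kappa\,\E\int_0^\infty|h_t|^pdt=\nm{\phi}_p^p$.

Let $\zeta'(\phi)$ be the same integral over $[0,t_*]$, where $t_*:=4L+1$. With probability at least $1-ne^{-4L}\ge1-\delta^4$, all $n$ horizons are at most $4L$, and then $\zeta'=\zeta$ on every trajectory. Since $T$ is independent of the path, \eqref{eq:mom} bounds the bias:
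\begin{align}\label{eq:bias}
 |\E\zeta(\phi)-\E\zeta'(\phi)|\le C\nm{\phi}_\infty\int_{t_*}^\infty e^{-t}\sqrt{1+t}\,dt\le C\nm{\phi}_\infty/n .
\end{align}

Let $[\,\cdot\,]_p$ be the $L^p$ norm under $\mathbb{P}\otimes\mathrm{Unif}[0,t_*]$. Then $[h]_p\le\nm{\phi}_p$ because $\kappa t_*\ge1$, and $[V]_{2p}\le C\sqrt{pt_*}$ by~\eqref{eq:mom}. Apply H\"older's inequality to the drift part of $\zeta'$, and BDG with its constant of order $\sqrt p$~\cite{ck} to the martingale part. For $p\ge2$,
\[
 \nm{\zeta'(\phi)}_p\le\kappa t_*[h]_{2p}[V]_{2p}+C\sqrt{pt_*}\,[h]_p\le C\sqrt p\,L^{3/2}\nm{\phi}_{2p}.
\]
Since $p^{p/2}\le p!$ and $\nm{\phi}_{2p}^p\le\nm{\phi}_4^2\nm{\phi}_\infty^{p-2}$, Proposition~\ref{prop:tools}(i) applies to $\zeta'(\phi)$ with $\sigma=CL^{3/2}\nm{\phi}_4$ and $\ell=CL^{3/2}\nm{\phi}_\infty$.

\paragraph{Chaining and rescaling:} Let $G_f$ be the centered sample average of $\zeta'(\phi_f)$. By linearity of $\zeta'$ and~\eqref{eq:lip}, Proposition~\ref{prop:tools}(ii) applies with $\mathsf d_2=CL^{3/2}n^{-1/2}\nm{\cdot}_\F$ and $\mathsf d_1=CL^{3/2}n^{-1}|\cdot|_\F$. We use it on $\F(tr)$ for a fixed $t\ge1$, with $u=4L$.

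Convexity gives $\F(tr)\subseteq t\F(r)$, so $\J_2(\F(tr))\le Ct\,\J_2(\F(r))$. Differences of points of an $\epsilon$-cover of $\F$ form a $2\epsilon$-cover of $\F-\F$, so $\J_1(\F(tr))\le C\J_1(\F)$. The bias~\eqref{eq:bias} is at most $C\J_1(\F)/n$, by~\eqref{eq:lip} and the diameter bound. Hence, outside a further event of probability $\delta^4$,
\[
 \sup_{f\in\F(tr)}\big|(\Eh-\E)[U\phi_f]\big|\le C\Big(t\,\J_2(\F(r))\frac{L^2}{\sqrt n}+\J_1(\F)\frac{L^{5/2}}n\Big)\le C_1tr^2 .
\]
The last step is~\eqref{eq:radius}, and $C_1\ge1$ depends only on the problem parameters.

Any $f\in\F-\F$ lies in $\F(tr)$ after division by $\max\{1,\nm{f}_\F/(tr)\}$. For the linear process take $t=1$, which gives the bound $C_1r\max\{r,\nm{f}_\F\}$. For the quadratic process take $t=C_1/\theta$, which gives $\max\{C_1^2r^2/\theta,\ \theta\nm{f}_\F^2\}$. The total failure probability is at most $3\delta^4$.\qed

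\section{Discussion}\label{sec:disc}
The proof shows where the two main hypotheses enter.
\begin{itemize}
\item Ellipticity is used twice. It makes the discrete energy $\nm{\Delta f}^2$ dominate the gradient in Lemma~\ref{lem:coer}, and it makes a change of drift an absolutely continuous change of measure in Lemma~\ref{lem:bdd}. Identity~\eqref{eq:dirichlet} holds for every Markov chain, so these are the main steps to replace for jump processes or degenerate diffusions.
\item A large discount rate is needed for the a priori bounds~\eqref{eq:score} and~\eqref{eq:short}, and in~\eqref{eq:beta}, where it absorbs the feedback from the advantage update. Whether the theorem holds for small discount rates is not addressed here.
\end{itemize}

\appendix
\section{The smoothing step in Section~\ref{sec:bdd}}\label{app}
We extend~\eqref{eq:goal} from the smooth case, first in $\rho$ and then in $w$.

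\paragraph{The density:} Keep $w\in C_c^\infty$. Let $\rho_j=\rho*k_j$, where $k_j$ is the probability density proportional to $\exp(-\sqrt{1+j^2|x|^2})$. Every derivative of $k_j$ is bounded by a multiple of $k_j$. The same then holds for $\rho_j$, so $\nabla\log\rho_j$ and all its derivatives are bounded. The fourth moments of $\rho_j$ are bounded uniformly in $j\ge1$. Since $\rho_j$ is a mixture of translates of $\rho$, convexity gives $I_4(\rho_j)\le I_4(\rho)$.

Hence~\eqref{eq:goal} holds for the transition started from $\rho_j\otimes\pi_0$, with norms taken under that measure and with $C$ independent of $j$. Each expectation and norm in~\eqref{eq:goal} is a power of the integral of a fixed bounded function against $\rho_j$. Since $\rho_j\to\rho$ in total variation, \eqref{eq:goal} holds for $\rho$.

\paragraph{The function:} Let $w\in\mathbb{H}$ with $|w|\le2\cF$. By~\eqref{eq:flow}, both sides of~\eqref{eq:goal} are continuous in $w$ for the norm of $\mathbb{H}$. It therefore suffices to approximate $w$ in $\mathbb{H}$ by $C_c^\infty$ functions bounded by $2\cF$.

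By~\eqref{eq:score} with $p=d+3$, we have $\rho^{1/p}\in W^{1,p}(\R^d)$. Morrey's embedding shows that $\rho$ is continuous, bounded, and vanishes at infinity. The cutoff $\chi_j:=\min\{1,(2+j^{-1}\log\rho)_+\}$ is thus supported in the compact set $\{\rho\ge e^{-2j}\}$. It tends to $1$ on $\{\rho>0\}$ and satisfies $|\nabla\chi_j|\le|\nabla\log\rho|/j$. Since $w$ is bounded, $\chi_jw\to w$ in $\mathbb{H}$.

Each $\chi_jw$ lies in the unweighted space $H^1(\R^d)$, because $\rho$ is bounded below on its support. Its mollifications belong to $C_c^\infty$, are bounded by $2\cF$, and converge to it in $H^1(\R^d)$. As $\rho$ is bounded, they also converge in $\mathbb{H}$.\qed

\end{document}
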